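# The Limits of Trading Computation for Communication: Predetermined Scale Schedules in Basic DisDCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's basic distributed stochastic dual coordinate ascent (DisDCA) takes $\tilde O(n/(mK)+\kappa)$ rounds for smooth losses. Here $K$ machines each update $m$ of the $n$ dual variables per round, and $\kappa=1/(\lambda\gamma)$. Its step size is set by one scale factor. For gradient and proximal gradient descent, varying the step size over time improves $\kappa$ to $\kappa^{0.787}$. We prove that no such polynomial gain is available to the maximizing update of DisDCA (Option I). Suppose $\kappa\le n$ and $mK\le n^{1-c}$ for a fixed $c>0$. Then every deterministic schedule of nonnegative scales chosen before the data needs $(n/(mK)+\kappa)/\operatorname{polylog}(n)$ rounds, in the worst case over smooth losses, to bring the expected duality gap of the last iterate below $1/5$. In contrast, for $\ell_2$ regularization, a schedule does accelerate the cruder interpolating update (Option IV). The two updates share the same known guarantee, but their optimal round complexities can differ polynomially.

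## 1 Introduction

Communication is often the main cost of training a linear predictor on many machines. We study the regularized problem

$$\min_w P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\frac\lambda2\|w\|^2 .$$

For $(1/\gamma)$-smooth losses, Yang [1] showed that DisDCA reaches expected duality gap $\epsilon_P$ within

$$\Big(\frac n{mK}+\kappa\Big)\log\Big(\Big(\frac n{mK}+\kappa\Big)\frac1{\epsilon_P}\Big)\tag{1}$$

rounds. This bound rewards extra computation only in the *effective region* $mK\lesssim n/\kappa$.

The saturation comes from the scale $scl=mK$, which shortens the updates as the batch grows. One could try to avoid it by occasionally using a much smaller scale. Such long steps need no extra memory or communication, and they provably help in the full-batch case. Our contributions are as follows.

- We show that, for Option I with $\kappa\le n$ and $mK\le n^{1-c}$, no predetermined deterministic schedule improves the factor $n/(mK)+\kappa$ by more than a polylogarithm (Theorem 1). The schedule may depend on $n,m,K,\lambda,\gamma$ and the horizon.
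- We construct the obstruction explicitly. Examples with flatter losses respond to a long step no more than to a moderate one. Under subsampling they act as a delay line, which presents an error to another group of examples just as the next long step arrives.
- We show that Option IV does gain a polynomial factor when $mK$ is polynomially beyond the effective region (Theorem 2). Sampling noise alone therefore does not explain the lower bound.

## 2 Related Work

DisDCA builds on sequential dual coordinate ascent [2]. Takáč et al. [3] choose a constant scale from the spectral norm of the data, which gives (1) again in the worst case. CoCoA$^+$ [4] analyzes the practical variant of DisDCA. Momentum improves the dependence on $\kappa$ by changing the iteration [5]. The lower bound of Arjevani and Shamir [6], for a broad class of distributed methods on general smooth objectives, is of order $\sqrt\kappa$.

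Step sizes alone can also accelerate. Chebyshev steps do so on quadratics (see [7]). The silver schedule of Altschuler and Parrilo [8] does so on smooth convex functions, and Bok and Altschuler [9] extended it to proximal gradient descent. For stochastic methods, Necoara [10] accelerates the mean iterate of block Kaczmarz, and Bai and Zhou [11] study long stochastic gradient steps.

The closest lower bounds concern gradient descent with predetermined steps. After Ma and Chen [12], the works [13, 14, 15] established that the exponent $\log_{1+\sqrt2}2\approx0.7864$ is optimal there. Like Ye and Liu [13], we tailor the instance to selected checkpoints of the schedule. Our exponent is $1$, so the mechanism must be one that is absent from both gradient and proximal gradient descent. We know of no earlier lower bound of order $\kappa^{1-o(1)}$ for arbitrary scale schedules beyond the effective region.

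## 3 DisDCA with a Scale Schedule

The dual objective and its associated predictor are

$$D(\alpha)=-\frac1n\sum_i\phi_i^*(-\alpha_i)-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha)=\frac1{\lambda n}\sum_i\alpha_ix_i .$$

An instance is *admissible* if it meets the assumptions of [1]:

- each $\phi_i$ is convex and $(1/\gamma)$-smooth;
- $\|x_i\|\le1$, $\phi_i\ge0$ and $\phi_i(0)\le1$.

Write $b=mK$ and $p=b/n$.

### 3.1 The Algorithm

Start from $\alpha^0=0$. In round $t$, each machine samples $m$ distinct examples uniformly from its $n/K$ examples, as in the analysis of [1]. All sampled coordinates are updated from the same $w=w(\alpha^{t-1})$, using a scale $\sigma_t\ge0$. Put

$$s_t=\frac{\lambda\gamma n}{\lambda\gamma n+\sigma_t}\in(0,1].$$

We use the numbering of the options in the supplement of [1].

> **Option I:** $\displaystyle\Delta\alpha_i=\arg\max_{\Delta}\ -\phi_i^*(-\alpha_i-\Delta)-\Delta\,x_i^\top w-\frac{\sigma_t}{2\lambda n}\Delta^2\|x_i\|^2$.
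>
> **Option IV:** $\Delta\alpha_i=s_t\big(-\phi_i'(x_i^\top w)-\alpha_i\big)$.

One reduce step then forms $w^t=w(\alpha^t)$. With $\sigma_t\equiv b$, both options satisfy (1).

### 3.2 Lower Bound: Tradeoff between Computation and Communication

**Theorem 1.** *Fix $c\in(0,1)$, and let $n\ge n_0(c)$, $mK\le n^{1-c}$ and $\kappa\le n$. For every*

$$T\le\frac{n/(mK)+\kappa}{(\ln n)^{40/c}}$$

*and every sequence $\sigma_1,\dots,\sigma_T\ge0$, there is an admissible instance, with unit-norm examples in dimension at most $2n$, on which Option I has*

$$\mathrm E[P(w^T)-D(\alpha^T)]\ge1/5 .$$

**Remark.** Together with (1), this determines the worst-case complexity of the best schedule, up to polylogarithmic factors, for $n^{-O(1)}\le\epsilon_P<1/5$. In the stated range, scheduling cannot widen the effective region or remove the plateau beyond it by more than such factors.

**Remark.** Some restriction on $mK$ is necessary. For $mK=n$ and unit-norm data, Option I with $\sigma_t=n/\theta_t$ is proximal gradient descent on $-nD$ with step $\lambda\theta_t$. By [9], $Q=2^j-1$ silver steps leave error $O(\|\alpha^0-\alpha_*\|^2/(\lambda Q^{1.271}))$. Restarting then halves the dual error every $O(1+\kappa^{0.787})$ rounds.

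### 3.3 An Accelerated Variant and a Comparison of the Two Options

Let $\rho=1+\sqrt2$. The silver schedule of order $0$ is empty. That of order $j+1$ consists of two copies of order $j$, with the step $1+\rho^{j-1}$ between them. Order $j\ge1$ has $Q=2^j-1$ steps $\theta_t\ge1$, with sum $H=\rho^j-1$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose $\kappa\ge1$ and $H\le\min\{c_0b^{1/8},4p\kappa\}$. Run Option IV with $s_t=\theta_t/(4p\kappa)$, repeating the silver schedule. On every admissible instance, after $r$ repetitions,*

$$\mathrm E[P(w)-D(\alpha)]\le8\kappa\Big(1+\frac H{8\kappa}\Big)^{-r}.$$

*Thus $O(\kappa H^{-0.213}\log(8\kappa/\epsilon_P))$ rounds suffice for $\epsilon_P\le1$.*

**Remark.** Take $\gamma=1$, the value $\lambda=n^{-1/2}$ highlighted in [1], and $mK=n^{3/4}$. Option IV then needs $\tilde O(n^{0.481})$ rounds, while Option I needs $\tilde\Omega(n^{1/2})$ under every predetermined schedule. We have not optimized the exponent $1/8$.

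## 4 Conclusions

For $\kappa\le n$ and $mK\le n^{1-c}$, Yang's constant scale is optimal for Option I among predetermined deterministic schedules, up to polylogarithmic factors. For Option IV it can be polynomially suboptimal.

The lower bound concerns the expected last-iterate gap, which is the criterion in (1). Its hard instances have piecewise quadratic losses that depend on the schedule, and the proof uses events of small probability. It does not cover random or data-dependent scales, constant-probability guarantees, a prescribed loss such as the hinge, or the practical variant.

---

# Supplementary Materials

## 1 Proof of Theorem 1

Throughout, $n$ is sufficiently large in terms of $c$. The *mass* of a set of rounds is $p\sum s_t$, summed over that set.

Suppose first that $[1,T]$ has mass at most $1/20$. Take $x_i=e_i$ and $\phi_i(z)=(z-\sqrt\gamma)^2/(2\gamma)$. Put $\tilde\gamma=\gamma+1/(\lambda n)\le2\gamma$. Each optimal coordinate is $\sqrt\gamma/\tilde\gamma$, and an update multiplies its error by $1-\tilde s_t$ with $0\le\tilde s_t\le2s_t$. The mean error therefore keeps at least $0.9$ of its initial size. Since $D(\alpha_*)-D(\alpha)=\tilde\gamma\|\alpha-\alpha_*\|^2/(2n)$, the expected gap is at least $0.81/4>1/5$.

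From now on the mass exceeds $1/20$. Then $n/b<20T$, so

$$T\le\frac{2\kappa}{(\ln n)^{40/c}},\qquad b\ge p\kappa\ge\frac{(\ln n)^{40/c}}{40}.\tag{2}$$

We will construct an instance with $\mathrm E\,P(w^T)\ge n^{50}$. Set

$$\omega=10^{-4},\quad\zeta=n^{-3},\quad\eta=b^{-c/3},\quad k=\lceil50\log_2n\rceil,\quad G=\lceil\ln^4n\rceil .$$

Let $v_0$ be a power of two in $[6G/(p\kappa),12G/(p\kappa)]$. A *type* is a pair of powers of two $v_0\le v\le u\le1$ for which $N:=\omega^3u/v$ lies in $[1,b^{c/9}]$. There are $O(\ln^2n)$ types, and

$$p\le\eta,\qquad\eta N^2=o(1),\qquad pv\ge6G/n.\tag{3}$$

For a given type, write $\tau_t=\min\{1,s_t/v\}$.

### 1.1 Finding closely spaced long steps

Split $[1,T]$ into consecutive *epochs* $0,\dots,\bar r$, with $\bar r\ge1$, each of mass in $[\omega,3\omega]$. The *head* of an epoch is its shortest initial segment of mass at least $\omega/1000$. A head has mass at most $\omega/500$.

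**Lemma 1.** *Each head contains, for some type, an interval with $\sum\tau_t\le N$ that includes $2k+2$ rounds with $s_t\ge u$.*

*Proof.* Let $U(x)=\sum\min\{s_t,x\}$, summed over the head. We have $U(1)\ge\omega/(1000p)$ and $U(v_0)\le Tv_0$. By (2), $U(1)/U(v_0)\ge(\ln n)^{40/c-5}$.

Let $Y$ be the largest power of two not exceeding $b^{c/9}$. Since $v_0\ge1/b$, we have $v_0Y^{\lceil10/c\rceil}\ge1$. Hence some $v=v_0Y^i<1$ satisfies $U(vY)\ge(\ln n)^3U(v)$. Also,

$$U(vY)-U(v)=\int_v^{vY}\#\{t:s_t>x\}\,dx .$$

Splitting the integral dyadically gives a power of two $u\in[v,vY)$ such that $\nu=\#\{t:s_t\ge u\}$ satisfies $u\nu\ge(\ln n)^2U(v)$. In particular $u\le1$. Moreover $U(v)\ge vU(1)\ge vY\ge u$, so $\nu\ge\ln^2n$.

These $\nu$ rounds contain at least $\nu/(4k+4)$ disjoint consecutive blocks of $2k+2$. The interval spanned by one of the blocks has

$$\sum\tau_t\le\frac{(4k+4)U(v)}{v\nu}\le\frac{(4k+4)u}{v\ln^2n}\le N .$$

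This also gives $N\ge1$, and $N\le Y$ is immediate. ∎

Fix one such interval in each epoch after epoch 0, and call it a *run*. Let $t_0<\dots<t_k$ be the 2nd, 4th, … of its $2k+2$ long rounds. Let $t'_j$ be the last round with $\sum_{t'_j\le t<t_j}\tau_t\ge1$. Because of the skipped long rounds, $t'_j$ lies in the run, and $t'_j>t_{j-1}$ for $j\ge1$. Furthermore,

$$1\le\sum_{t'_j\le t<t_j}\tau_t\le2,\qquad\sum_{t'_j<t<t_j}s_t<v\le\sum_{t'_j\le t<t_j}s_t.\tag{4}$$

### 1.2 A network of examples

Consider a bipartite graph whose two sides consist of *linear* nodes and *staircase* nodes. Node $X$ holds $n_X$ examples. Each edge has one feature coordinate, and each example also has a private coordinate.

An example in $X$ has entry $\pm\beta_X$ on each incident edge, with the sign determined by its side. Its private entry is $\sqrt{\rho_X}$, where $\rho_X=1-\beta_X^2\deg X$. It therefore has unit norm.

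Put $y_i=\beta_Xn_X\alpha_i/(\lambda n)$. We also write $X$ for the mean of the $y_i$ in the node. The coordinate of $w$ on an edge $XX'$ is then $\pm(X-X')$. Define the *residual*

$$z_X=\sum_{X'\sim X}(X'-X),\qquad\text{so that}\qquad x_i^\top w=-\beta_Xz_X+\frac{\rho_X\alpha_i}{\lambda n}.$$

For a parameter $v_X\in(0,1]$, define the losses by

$$\phi_i^*(-\alpha_i)=\frac{\gamma}{2v_X}\alpha_i^2+\frac{\lambda n}{n_X}\int_0^{y_i}\ell_X(y)\,dy\qquad(\alpha_i\ge0),$$

with value $+\infty$ for $\alpha_i<0$. A linear node has $\ell_X=0$. For a staircase node, $\ell_X$ is a nondecreasing step function up to a *cap*, and is $+\infty$ beyond it. We call its pieces *stairs* and their values *thresholds*.

These losses are $(1/\gamma)$-smooth and nonnegative, because $\phi_i^*$ is $\gamma$-strongly convex and vanishes at $0$. If all thresholds are nonnegative, then $\phi_i(0)=0$.

**Lemma 2.** *Define the rate and the gain of $X$ by*

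$$s_{X,t}=\frac{\lambda\gamma n/v_X+\rho_X}{\lambda\gamma n/v_X+\sigma_t},\qquad g_X=\frac{\beta_X^2n_X}{\lambda\gamma n/v_X+\rho_X}.$$

*Suppose $\ell_X=\ell$ on $(C^-,C)$. Option I moves a sampled value $y$ to a value $y'$ with*

$$\min\{C,\tilde y\}\le y'\le\max\{C^-,\tilde y\},\qquad\tilde y=y+s_{X,t}\big(g_X(z_X-\ell)-y\big).\tag{5}$$

*The rate is within a factor $2$ of $\min\{1,s_t/v_X\}$, and lies in $[s_t,2s_t]$ if $v_X=1$. Every gain in $(0,\kappa v_Xn_X/(n\deg X)]$ is attained by some $\beta_X$.*

*Proof.* The optimality condition is $y'=y+s_{X,t}(g_X(z_X-\ell')-y)$, where $\ell'$ is a subgradient of $\int_0^y\ell_X$ at $y'$. Monotonicity of subgradients gives (5).

Since $\lambda\gamma n\ge1$, the rate is between one and two times $s_t/(s_t+v_X-s_tv_X)$. This denominator lies between $\max\{s_t,v_X\}$ and twice that. The last claim follows by varying $\beta_X^2$ over $(0,1/\deg X]$. ∎

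Three consequences of (5) will be used repeatedly.

- **Boundedness.** If a linear node's residuals have never exceeded $Z\ge0$, its values are at most $2g_XZ$. This follows by induction, since the rate is at most $2$.
- **Saturation.** Let $v_X=1$, and let the top stair have threshold $\ell$ and cap $C$. If $s_tg_X(z_X-\ell)\ge2C$, a sampled value moves to $C$. If $g_X(z_X-\ell)\ge C$, a value at $C$ stays there.
- **Extension.** Adding a stair of threshold $\ell$ above the cap changes no update that starts at or below the old cap and has $z_X\le\ell$.

**The graph.** There is a staircase node $R$, which stores a signal between runs, and an adjacent linear node $F$, which acts as a clock. For every type, add a separate path

$$F-B_0-A_1-B_1-\cdots-B_{k-1}-A_k-R,$$

and write $B_k=R$. A *group* has $\lfloor n/(2G)\rfloor\ge n/(3G)$ examples.

| Node | Kind | Size | $v_X$ | Gain |
|---|---|---|---|---|
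| $R$, $B_0$ | staircase | one example | $1$ | $\zeta$ |
| $F$ | linear | group | $1$ | $\zeta$ |
| $A_j$ | linear | group | $v$ | $g_A=\omega/(pN)$ |
| $B_j$, $1\le j<k$ | staircase | group | $1$ | $g_B=\omega/(pv)$ |

There are at most $G$ nodes, and all gains are attainable because $v\ge v_0$. Unused examples form isolated linear nodes and remain at zero. Allocate the examples evenly to the machines in any fixed way.

**Regular rounds.** For a group $X$, consider three vectors $f\in[0,1]^X$ determined before the round:

- the all-ones vector;
- the current values divided by their maximum (zero if all values vanish);
- if $X=B_j$, the indicator of its examples sampled in its most recent round $t_j$ (zero if there is none).

Call a round *regular* if, for all these groups and vectors,

$$\Big|\sum_{i\in X\text{ sampled}}f_i-p\sum_{i\in X}f_i\Big|\le\eta pn_X .$$

Hoeffding's bound holds for sampling without replacement [16], and the machines sample independently. Each condition therefore fails with conditional probability at most $2\exp(-2\eta^2b/(9G^2))$. By (2), given any past, all remaining rounds are regular with probability at least $1-n^{-10}$.

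In a regular round, at most a $2p$ fraction of each group is sampled. By (5), during a run of its type in which all rounds are regular,

$$A_j\text{ increases by at most }4\omega\max_t(z_{A_j})_+\text{ in total.}\tag{6}$$

Suppose a linear group has $z_X\ge0$, and its current and past residuals are at most $Z$. Then (5) and boundedness show that its increment in a regular round is

$$ps_{X,t}g_X(z_X+e),\qquad-X/g_X-3\eta Z\le e\le\eta Z.\tag{7}$$

### 1.3 Choosing the stairs

We analyze an auxiliary process in which stairs are added at prescribed times. An addition is *harmless* if its threshold is at least every residual of that node in the rounds so far. If all additions are harmless, the extension property shows that this process coincides with DisDCA on the final, fixed instance under the same samples.

Initially every $B_j$ with $j<k$ has cap $0$. The node $R$ has one stair, with cap $C_0=n^{-3}/\sqrt\lambda$ and threshold $-3n^4C_0$. Its loss at zero is at most $\lambda n\cdot3n^4C_0^2\le1$. All later thresholds are positive, so the final instance is admissible.

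Given the cap $C_r$ of $R$, consider the run in epoch $r+1$ and the path of its type. Define

$$\Delta=p\zeta C_r\sum_{t'_0\le t<t_0}s_t,\qquad V_{r+1}=\frac{u\zeta\Delta}{16},$$

$$W_j=2^{j-1}V_{r+1},\qquad\delta_j=\frac{\omega W_j}N,\qquad C_{r+1}=\frac{u\zeta\delta_k}{16}.$$

Define a deterministic approximation to $A_j$ by $a_j(t)=0$ for $t\le t_{j-1}$, and afterwards by

$$a_j(t)=a_j(t-1)+pg_As_{A_j,t}\big(W_j-2a_j(t-1)\big).$$

During the run, $a_j\le2\omega W_j$. Its increment in a round $t>t_{j-1}$ therefore lies in $[\tau_t\delta_j/4,\,2\tau_t\delta_j]$.

Add the following stairs. The number $f_*\in[0,4\zeta C_r]$ is chosen in Lemma 3.

| Node | Added after round | Threshold | New cap |
|---|---|---|---|
| $B_0$ | $t'_0$ | $\ell_0=f_*+\Delta/4$ | $W_1$ |
| $B_j$, $1\le j<k$ | $t'_j$ | $\ell_j=a_j(t'_j-1)+\delta_j/8$ | $W_{j+1}/p$ |
| $R$ | $t_1$ | $C_{r+1}$ | $C_{r+1}$ |

By (3) and (4),

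$$\Delta\ge n^{-4}C_r,\qquad n^{-8}C_r\le V_{r+1}\le n^{-6}C_r,\qquad C_{r+1}\ge n^{-5}2^kV_{r+1}.\tag{8}$$

Thus $C_r$ and $V_r$ both grow by a factor of at least $n^{37}$ per epoch. In particular, the successive thresholds and caps of each node increase, as convexity requires.

The old caps and boundedness give the following estimates. They hold at all earlier times as well.

$$\begin{aligned}
&B_j\le n^{-3}\delta_j\text{ until its new stair is added }(j<k),\\
&R\le n^{-3}\delta_k\text{ through round }t_k,\\
&A_j\le\delta_j/n\text{ until the new stair of }B_{j-1}\text{ is added},\\
&z_F\le2C\text{ and }F\le4\zeta C\text{ while the cap of }R\text{ is }C.
\end{aligned}\tag{9}$$

### 1.4 Amplification in one epoch

For $r\ge1$, let $T_r$ be round $t_k$ of epoch $r$. Let $T_0$ maximize $s_t$ over the head of epoch 0, so that $s_{T_0}\ge1/n$. Let $\mathcal E_r$ be the event that:

1. $R=C_r$ after round $T_r$;
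2. $F\le\omega\zeta C_r/50$ at all times up to then;
3. all additions so far are harmless.

If $R$ is sampled in round $T_0$, it saturates. By (7) and (9), regular rounds in a head increase $F$ by at most $8\zeta C_0\cdot\omega/500$. Hence $\Pr(\mathcal E_0)\ge p-n^{-10}\ge n^{-4}$.

**Lemma 3.** *For $r<\bar r$, there is a choice of $f_*$ with $\Pr(\mathcal E_{r+1}\mid\mathcal E_r)\ge n^{-4}$.*

*Proof.* Condition on $\mathcal E_r$. Let $F^-$ be the value of $F$ after round $t'_0-1$. It does not depend on $f_*$. We require the following events.

- $B_0$ is sampled in round $t_0$, and $R$ is sampled in round $t_k$.
- The sum of $s_t$ over the rounds in $(T_r,t_1]$ that sample $R$ is at most $1/20$.
- $F^-\in[f_*,f_*+\Delta/8]$.
- All rounds in $(T_r,t_k]$ are regular.

The first event has probability $p^2$. Given it, the sum in the second has mean at most $6\omega$, so the second has probability at least $0.9$. At most $n$ intervals of length $\Delta/8$ cover $[0,4\zeta C_r]$. For some $f_*$, all four events therefore hold with probability at least $0.9p^2/n-n^{-10}\ge n^{-4}$. We show that they imply $\mathcal E_{r+1}$.

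**Step 1: the clock.** Consider rounds in $(T_r,t_1]$. By (5), sampling $R$ lowers it by at most $2s_t(1+\zeta(G+1))C_r\le4s_tC_r$. Hence $R\ge0.8C_r$, and $0.75C_r\le z_F\le2C_r$.

These rounds have mass at most $6\omega$. The upper bound in (7) thus gives $F\le\zeta C_r/100$. Using both bounds in (7), each increment of $F$ lies in

$$\big[\tfrac12ps_t\zeta C_r,\ 8ps_t\zeta C_r\big].\tag{10}$$

After the head of epoch $r$, the clock gains at least $0.49\,\omega\zeta C_r$ before that epoch ends. By condition 2, $F^-$ is therefore at least every earlier value of $F$.

**Step 2: starting the run.** Through round $t'_0$, we have $z_{B_0}\le F^-+\delta_1/n\le\ell_0$. The addition at $B_0$ is harmless.

In rounds strictly between $t'_0$ and $t_0$, (6) and (9) give $A_1\le W_1\le\Delta/8$. Then (10) gives $z_{B_0}-\ell_0\le8\Delta$. By (4) and (5), before round $t_0$,

$$B_0\le n^{-3}\delta_0+16v\zeta\Delta\le20\omega\delta_0 .$$

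In rounds $t_0,\dots,t_1$, (10) gives $z_{B_0}-\ell_0\ge\Delta/4-2W_1\ge\Del/8$. So $B_0$ saturates at $W_1$ in round $t_0$ and stays there through round $t_1$.

**Step 3: doubling the signal.** For $j=1,\dots,k$, we prove that after each round $t\in[t_{j-1},t_j)$,

$$\text{(a) }|B_{j-1}-W_j|\le\delta_j,\qquad\text{(b) }|A_j-a_j(t)|\le\delta_j/100,\qquad\text{(c) }B_j\le20\omega\delta_j .$$

We also prove that the sampled examples of $B_j$ saturate in round $t_j$. The argument is a joint induction on $j$ and $t$. Each estimate for a round uses (a)–(c) only at earlier times.

*A rough bound.* Before round $t_j$, all of $A_1,\dots,A_j$ are at most $W_j/10$, and all of $B_0,\dots,B_j$ are at most $3W_j$. This holds at the start of the run by (9). It persists for the following reasons.

- By (6), each such $A_i$ grows by at most $24\omega W_j$.
- For $1\le i<j$, the group $B_i$ can grow only if its residual is positive, which forces $B_i<W_j/10$. It then grows by at most $2p\cdot W_{i+1}/p\le2W_j$.
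- The cap bounds $B_0$, and (c) bounds $B_j$.

*Proof of (a).* Step 2 covers $j=1$. For $j\ge2$, saturation in round $t_{j-1}$ gives

$$(1-\eta)W_j\le B_{j-1}\le(1+\eta)W_j+20\omega\delta_{j-1}.$$

While (a) holds, the rough bound makes its residual negative, so it cannot increase.

Consider an example that saturated in round $t_{j-1}$. We have $\ell_{j-1}-z_{B_{j-1}}\le7W_j$. By (5), sampling it in round $t$ lowers its value by at most

$$\min\{1,\,2s_t(1+7\omega/v)\}\,W_j/p\le4\tau_tW_j/p .$$

By regularity, such resampled examples form at most a $(2p+\eta)p$ fraction of the group in each round. Their total contribution to $B_{j-1}$ thus falls by at most $12\eta NW_j$. By (3), both this and $\eta W_j$ are $o(\delta_j)$, which proves (a).

*Proof of (b).* Through round $t_{j-1}$, the residual of $A_j$ is at most $\delta_j$. So (6) and (9) give $A_j\le5\omega\delta_j$ up to then.

Afterwards, (a) and (c) put its residual within $2\delta_j$ of $W_j-2A_j$. Apply (7) with $Z=2W_j$. The error there is at most $(pN/\omega+6\eta)W_j=o(\delta_j)$.

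Since $0\le pg_As_{A_j,t}\le2\omega\tau_t/N$, the recursion defining $a_j$ is nonexpansive. The discrepancy therefore grows by at most $6\omega\tau_t\delta_j/N$ per round. It remains at most $11\omega\delta_j<\delta_j/100$.

*Proof of (c) and of saturation for $j<k$.* Through round $t'_j$, (b) and (9) give $z_{B_j}\le A_j+A_{j+1}\le\ell_j$. The addition at $B_j$ is harmless.

Until round $t_j$, (6), (9) and (c) give $A_{j+1}\le\delta_j/100$. By (4), $a_j$ gains between $\delta_j/4$ and $4\delta_j$ over the rounds in $[t'_j,t_j)$. Hence $z_{B_j}-\ell_j\le4\delta_j$ there. By (4) and (5),

$$B_j\le n^{-3}\delta_j+2p\cdot2v\cdot g_B\cdot4\delta_j\le20\omega\delta_j .$$

In round $t_j$,

$$z_{B_j}-\ell_j\ge\Big(\frac14-\frac1{100}-40\omega-\frac18\Big)\delta_j\ge\frac{\delta_j}{16}.$$

Since $ug_B\delta_j/16=W_j/(16\omega p)\ge2W_{j+1}/p$, every sampled example saturates.

*The case $j=k$.* Here (c) follows from (9). Through round $t_1$, the node $B_{k-1}$ of every path has cap at most $n^6C_r$, by (8). Boundedness then gives $z_R\le n^8C_r\le C_{r+1}$, so the addition at $R$ is harmless.

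In round $t_k$, (b) gives $z_R-C_{r+1}\ge A_k-(G+1)C_{r+1}\ge\delta_k/8$. As $u\zeta\delta_k/8=2C_{r+1}$, the node $R$ saturates.

**Step 4: restoring condition 2.** Before epoch $r+1$, we have $F\le4\zeta C_r$. Through round $t_k$, which lies in the head, it gains at most $8\zeta C_{r+1}\omega/500$. Since $C_{r+1}\ge n^{37}C_r$, it stays below $\omega\zeta C_{r+1}/50$. ∎

### 1.5 Completing the proof

Lemma 3 gives $\Pr(\mathcal E_{\bar r})\ge n^{-4(\bar r+1)}$. Given this event, Markov's inequality and the first estimate in Step 1 give $R\ge0.8C_{\bar r}$ at time $T$ with probability at least $1/2$. All additions are harmless, so this is a trajectory of DisDCA on the final instance.

By (9), the coordinate of $w^T$ on the edge $RF$ then has magnitude at least $C_{\bar r}/2$. The losses are nonnegative, so

$$\mathrm E\,P(w^T)\ge\frac12n^{-4(\bar r+1)}\cdot\frac{\lambda C_{\bar r}^2}8\ge\frac{n^{70\bar r-10}}{16}\ge n^{50}.$$

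Weak duality gives $D(\alpha^T)\le P(0)\le1$, which proves Theorem 1. ∎

## 2 Proof of Theorem 2

We use two known facts.

**Silver inequality.** Gradient descent with the silver steps, on a convex $1$-smooth function that has a minimizer, satisfies

$$\sum_{t<Q}\theta_t(f_t-f_Q)+\frac12\sum_{t<Q}\theta_t(1-\theta_t)\|g_t\|^2\ge0,\tag{11}$$

where $f_t$ and $g_t$ are the values and gradients. This follows from [17, Definition 2.7 and Theorem 3.1] by expanding the squared distances.

**Interpolation** [18]. Finitely many triples $(w_t,g_t,f_t)$ come from a convex $1$-smooth function if and only if, for all $i,j$,

$$f_i-f_j+\langle g_i,w_j-w_i\rangle+\tfrac12\|g_i-g_j\|^2\le0.\tag{12}$$

The function may be taken to have a minimizer. Indeed, (12) is preserved on adding the triple $(w_i-g_i,\,0,\,f_i-\|g_i\|^2/2)$, with $i$ chosen to minimize its last entry.

**Lemma 4.** *Suppose $w_{t+1}=w_t-\theta_tg_t$, and the left side of (12) is always at most $\delta\ge0$. Then the left side of (11) is at least $-32H^3\delta$.*

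*Proof.* Append a coordinate that follows gradient descent on $y^2/(4H)$, starting from $y_0=\sqrt{128H^3\delta}$. Its iterates stay in $[y_0/2,y_0]$ and are at least $y_0/(4H)$ apart. For $i\ne j$, it contributes at most $-y_0^2/(128H^3)=-\delta$ to (12). The enlarged triples can therefore be interpolated, and satisfy (11). The new coordinate contributes at most $y_0^2/4$ to that inequality. ∎

Put $L=4/\gamma$ and $f=P/L$. This function is $\frac12$-smooth and $\frac1{4\kappa}$-strongly convex. Consider one repetition, with iterates $w_0,\dots,w_Q$ and gradients $g_t=\nabla f(w_t)$. Define

$$\Delta_t=f_*-f_t+\langle g_t,w_t-w_*\rangle\ge\|g_t\|^2,$$

$$\psi_i(\alpha)=\phi_i^*(-\alpha)+\phi_i(x_i^\top w_*)+\alpha x_i^\top w_*,\qquad a_t=\frac1{Ln}\sum_i\psi_i(\alpha_i^t).$$

Each $\psi_i$ is $\gamma$-strongly convex with minimum $0$ at $\alpha_{*,i}$. For the targets $u_i=-\phi_i'(x_i^\top w_t)$, Fenchel's equality gives $\frac1n\sum_i\psi_i(u_i)\le L\Delta_t$. Since $s_t\le1$, convexity yields

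$$\mathrm E\,a_{t+1}\le\mathrm E\Big[a_t+\frac{\theta_t}{4\kappa}(\Delta_t-a_t)\Big].\tag{13}$$

As observed in [19], this kind of update is an unbiased gradient step: $w_{t+1}=w_t-\theta_t(g_t+e_t)$, with $e_t$ conditionally centered. The sampling variance and the strong convexity of $\psi_i$ give

$$\mathrm E\|e_t\|^2\le\frac1{L^2bn}\mathrm E\sum_i(u_i-\alpha_i^t)^2\le\frac{\mathrm E(a_t+\Delta_t)}b.\tag{14}$$

Let $\bar e=\max_{t<Q}\|e_t\|$, $\bar g=\max_{t<Q}\|g_t\|$ and $e_Q=0$. By $\frac12$-smoothness, the triples $(w_t,g_t+e_t,f_t)$ violate (12) by at most $\delta=H\bar e(\bar g+\bar e)+4\bar e^2$. Moreover,

$$32H^3\delta\le\tfrac14\bar g^2+O(H^8)\bar e^2\le\tfrac14\sum_t\theta_t\Delta_t+O(H^8)\sum_t\|e_t\|^2 .$$

Write $d_t=\frac12\|w_t-w_*\|^2$. Expanding the squared distances and then applying Lemma 4 gives

$$\begin{aligned}
\mathrm E(d_Q-d_0)&=\mathrm E\sum_t\Big[-\theta_t(f_t-f_*+\Delta_t)+\tfrac12\theta_t^2\|g_t+e_t\|^2\Big]\\
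&\le\mathrm E\Big[-H(f_Q-f_*)-\tfrac14\sum_t\theta_t\Delta_t+O(H^8)\sum_t\|e_t\|^2\Big].
\end{aligned}$$

For small enough $c_0$, (14) bounds the last term by $\frac1{16}\mathrm E\sum_t\theta_t(a_t+\Delta_t)$. Set $\Phi_t=d_t+\kappa a_t/2$. Adding $\kappa/2$ times the sum of (13) over $t$, we obtain

$$\mathrm E(\Phi_Q-\Phi_0)\le-\mathrm E\Big[H(f_Q-f_*)+\frac1{16}\sum_t\theta_t(a_t+\Delta_t)\Big].$$

By (13) and $H\le4\kappa$, we have $H\,\mathrm Ea_Q\le\mathrm E\sum_t\theta_t(a_t+\Delta_t)$. Strong convexity gives $f_Q-f_*\ge d_Q/(4\kappa)$. Therefore

$$\Big(1+\frac H{8\kappa}\Big)\mathrm E\,\Phi_Q\le\mathrm E\,\Phi_0 .$$

Finally, $P(w_*)-D(\alpha^t)=La_t+\lambda d_t$ and $P(w_t)-P(w_*)\le Ld_t/2$. The duality gap is thus at most $2L\Phi_t$. At the start, $L\Phi_0\le4\kappa(P(w_*)-D(0))\le4\kappa$. Iterating proves the stated bound, and the round count follows from $Q=O(H^{0.787})$. ∎
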